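\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\title{The Gaussian Free Field Limit of Infinitely Deep Graph Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph attention networks with infinitely many channels and heads are Gaussian processes, and their kernels have been used to argue that attention avoids oversmoothing. That argument drops the softmax and replaces the graph by its expectation. We determine the infinite-depth limit of the actual kernel, with softmax and ReLU, on sparse expanders of at least polylogarithmic degree, including sampled stochastic block models. If the weight variance is supercritical and the attention logits have at least polylogarithmic scale, the centred and normalised kernel converges. The limit does not depend on the input features and is the same for additive and dot-product attention. To leading order it is an explicit Green's function of the graph. On regular graphs this is, up to white noise, the covariance of a Gaussian free field, the prior behind label propagation. With $n$ nodes of degree $d$, a deep layer smooths away only a fraction $(1+o(1))d/2n$ of the variation between nodes. On block models with $k$ communities, infinitely deep attention recovers all of them, while regression with the corresponding convolution kernel has accuracy at most $2/k$.
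\end{abstract}

\section{Introduction}
Adding layers to a graph neural network tends to make its node representations indistinguishable, an effect known as \emph{oversmoothing} \cite{li}. For graph convolutional networks (GCNs) the mechanism is power iteration. Deep representations are dominated by leading eigenvectors of the graph, and in linear networks larger weights do not prevent this loss of rank \cite{niu,roth,zhang}. For graph attention networks (GATs) \cite{gat} the situation is disputed. Wu et al.\ \cite{wu} prove exponential oversmoothing, under a condition on the weights that keeps all features, and hence all attention logits, bounded.

Ayday, Yang and Ghoshdastidar \cite{ayday} derived the Gaussian process (GP) limits of graph attention with infinite width and infinitely many heads. They asked whether attention removes the limitations of convolution or only postpones oversmoothing. To analyse depth, they replace the softmax and the activation by the identity, and the random graph by its expectation. Both steps change the problem. Linear attention has signed weights, whereas softmax attention always averages, and on the expected graph the kernel consists of two numbers. The question behind their work therefore remains: \emph{What does a deep softmax attention network compute on an actual graph?}

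We answer it for large attention logits. A head then lets each node copy one neighbour. Traced backwards through the layers, two nodes perform random walks, and their representations differ only as long as the walks have not met. Convolution is governed by how fast one walk \emph{mixes}, and attention by how fast two walks \emph{meet}. The difficulty is that the law of the walks depends on the kernel that they produce. This feedback has to be controlled over infinitely many layers, and finely enough to resolve a community signal of relative size $d/n$ per entry.

Two earlier results are closest to ours. Epping et al.\ \cite{epping} use a linear stability analysis to find a non-oversmoothing phase of GCN-GP with a saturating activation. Beyond the complete graph, they compute its equilibrium kernel numerically. Giorlandino and Goldt \cite{goldt} show by methods of statistical physics that large logits localise unmasked attention and preserve token diversity in the limit of infinitely many tokens. Their tokens form a regular simplex. We keep the graph fixed as the depth grows and identify the \emph{deviation} from the simplex, which carries all the information about the graph.

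\medskip\noindent\textbf{Contributions and significance.}
To our knowledge, we give the first explicit non-degenerate infinite-depth kernel for softmax graph attention. The networks have no residual connections, normalisation layers or re-injected positional encodings.

\underline{\emph{A universal infinite-depth kernel.}}
Theorem~\ref{thm:main} shows that the centred and normalised kernel converges to a limit determined by the graph alone, and identifies this limit to leading order. On a regular graph, an eigenvector with eigenvalue $\lambda_j$ receives weight $\lambda_j^2/(1-\lambda_j^2)$. The same network with uniform attention keeps a single eigenvector (Proposition~\ref{prop:gcn}).

\underline{\emph{The rate of smoothing.}}
We compute the fraction of the variation between nodes that a deep layer removes. It is $(1+o(1))d/2n$ for attention on a $d$-regular graph, against $1-\lambda_2^2$ for convolution.

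\underline{\emph{Community recovery at every large depth.}}
On sampled block models, homophilic or heterophilic, a linear readout of deep attention classifies every node correctly (Corollary~\ref{cor:sbm}). This holds even if the features are pure noise.

\section{Preliminaries}
\textbf{Notation.}
We write $L=\log n$ and $\Pi=I-\frac1n\one\one^\top$. The norm $\|\cdot\|_\infty$ is the largest absolute row sum, which bounds the operator norm $\|\cdot\|$ of a symmetric matrix. A kernel $K$ defines squared distances $D(K)_{ab}=K_{aa}+K_{bb}-2K_{ab}$.

\medskip\noindent\textbf{Graph Data.}
The graph is undirected, with node set $V$ of size $n$ and adjacency matrix $A$. Self-loops are allowed. Node $a$ has neighbourhood $\N_a$ and degree $d_a=|\N_a|$. The random walk $P_{ai}=A_{ai}/d_a$ has stationary law $\pi_a\propto d_a$ and eigenvalues $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_n|$. The input features enter through their Gram matrix $K^{(0)}$. For constants $\kappa\ge1$ and $\lambda<1$ we assume:
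\begin{itemize}
\item[(A1)] All degrees lie in $[d,\kappa d]$, distinct nodes have at most $L^2$ common neighbours, and $|\lambda_2|\le\lambda$.
\item[(A2)] $K^{(0)}_{aa}=1$, and $K^{(0)}_{ab}\le1-1/\kappa$ for $a\ne b$.
\end{itemize}
The features may depend on the graph in any way. Any unit-norm features satisfy (A2) after a constant fraction of an orthonormal positional encoding, such as the full Laplacian eigenbasis, is mixed into the input.

\medskip\noindent\textbf{Gaussian Process Limit of Graph Attention.}
Let $\Phi(\Sigma)_{ab}=2\E[g_a^+g_b^+]$ for $g\sim N(0,\Sigma)$. In the notation of \cite{ayday}, the kernel recursion with ReLU activation is
\begin{equation}\label{eq:rec}
K^{(\ell+1)}=s\,\Phi\big(\E[SK^{(\ell)}S^\top]\big),\qquad
S_{ai}=\frac{A_{ai}\,e^{\sigma(E_{ai})}}{\sum_{j\in\N_a}e^{\sigma(E_{aj})}},\qquad
s=\frac{\sigma_H^2\sigma_w^2}{2}.
\end{equation}
We call $s$ the \emph{gain}; $s=1$ is the critical initialisation for ReLU. The logits $(E_{ai})_{a,i\in V}$ are centred Gaussian, with a \emph{scale} $\beta$ that is common to all layers.
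\begin{itemize}
\item \textbf{GAT-GP:} $\E[E_{ai}E_{bj}]=\beta^2(K^{(\ell)}_{ab}+K^{(\ell)}_{ij})$ with $\beta=\sigma_w\sigma_v$, and $\sigma$ is a LeakyReLU with slope $\alpha\in(0,1]$.
\item \textbf{GT-GP:} $\E[E_{ai}E_{bj}]=\beta^2K^{(\ell)}_{ab}K^{(\ell)}_{ij}$ with $\beta=\sigma_Q\sigma_K$, and $\sigma$ is the identity. This is the dot-product attention of graph transformers \cite{ayday,hron}, restricted to edges.
\item \textbf{GCN-GP:} $\beta=0$, so that $S=P$.
\end{itemize}

\noindent\textbf{The Centred Kernel.}
A vector added to all node representations is absorbed by the bias of a linear readout. We therefore study the \emph{energy} $\tr(\Pi K^{(\ell)}\Pi)$, which is the square of the oversmoothing measure of \cite{wu}, and the \emph{shape}
\[
\bar K^{(\ell)}=\frac{n\,\Pi K^{(\ell)}\Pi}{\tr(\Pi K^{(\ell)}\Pi)}.
\]
Centring is applied only at the output.

\section{Infinite-Depth Limit of Graph Attention}
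The limit is described by two matrices:
\begin{equation}\label{eq:green}
\Gamma_{ab}=\frac{|\N_a\cap\N_b|}{d_a+d_b},\qquad
G=\sum_{t\ge0}\Pi P^t\,\Gamma\,(P^t)^\top\Pi .
\end{equation}
For $a\ne b$, the \textbf{overlap kernel} $\Gamma_{ab}$ approximates the probability that a head assigns $a$ and $b$ the same neighbour. The \textbf{Green kernel} $G$ accumulates this probability along two random walks.

\begin{theorem}[Infinite-depth limit of GAT-GP and GT-GP]\label{thm:main}
Fix $\kappa,\lambda,\alpha$ and a gain $s>1$. There are constants $C_0,C,n_0$ such that, if $n\ge n_0$, $d\ge L^{C_0}$, $\beta\ge L^{C_0}$ and (A1)--(A2) hold, then both models satisfy the following.

\textup{(I)} $\bar K^{(\ell)}$ converges as $\ell\to\infty$. The limit $\bar K^{(\infty)}$ depends only on the graph: it is the same for both models and all admissible $K^{(0)},s,\beta,\alpha$.

\textup{(II)} For every depth $L^7\le\ell\le\infty$, all pairwise squared distances in $\bar K^{(\ell)}$ agree up to a factor $1+CL^3/d$, and
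\[
\big\|\bar K^{(\ell)}-G\big\|_\infty\le C\Big(L^9+\frac{L^4d}{\ell}\Big).
\]

\textup{(III)} The energy satisfies
\[
\lim_{\ell\to\infty}\frac{\tr(\Pi K^{(\ell+1)}\Pi)}{\tr(\Pi K^{(\ell)}\Pi)}
=s\Big(1-\big(1+O(L^7/d)\big)\,\pi^\top\Gamma\pi\Big).
\]
Here $\pi^\top\Gamma\pi$ has order $d/n$, and equals $d/2n$ on a $d$-regular graph.
\end{theorem}

The activation and the gain alone do not produce this behaviour.

\begin{proposition}[Rank collapse of the centred GCN-GP]\label{prop:gcn}
Suppose that $1>|\lambda_2|>|\lambda_3|$, that $v\neq0$ satisfies $Pv=\lambda_2v$, and that $K^{(0)}$ is positive definite. For every $s>0$, GCN-GP satisfies $\bar K^{(\ell)}\to n\,\Pi vv^\top\Pi/\|\Pi v\|^2$, and the ratio of successive energies tends to $s\lambda_2^2$.
\end{proposition}

The proofs are in Appendices~\ref{app:main} and~\ref{app:gcn}. Table~\ref{tab} compares the models.

\begin{table}[h]
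\centering
\renewcommand{\arraystretch}{1.8}
\caption{Infinite-depth behaviour on a $d$-regular graph with orthonormal eigenvectors $v_j$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Model}&\textbf{Shape $\bar K^{(\infty)}$}&\textbf{Energy factor per layer}\\\midrule
GCN-GP (Proposition~\ref{prop:gcn})&$n\,v_2v_2^\top$&$s\lambda_2^2$\\
GAT-GP, GT-GP (Theorem~\ref{thm:main})&$\frac d2\sum_{j\ge2}\frac{\lambda_j^2}{1-\lambda_j^2}v_jv_j^\top+O(L^9)$&$s\big(1-(1+o(1))\frac d{2n}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Remarks on the limit kernel}
\paragraph{Gaussian free field.}
On a $d$-regular graph, $\Gamma=\frac d2P^2$. Each $\lambda_j$ of constant size, $j\ge2$, gives an eigenvalue of $G$ of order $d$, far above the error in (II). Summing the series gives the pseudoinverse
\[
\tfrac2dG+\Pi=(I-P^2)^{+},
\]
which is the covariance of the Gaussian free field of the two-step walk. Consider GP regression with kernel $\frac2dG$, unit noise and a flat prior on the intercept. The noisy field has precision matrix $I-P^2$, so the prediction on unlabelled nodes is the $P^2$-harmonic extension of the labels. This is the label propagation of Zhu, Ghahramani and Lafferty \cite{zhu}, run on the two-step walk. Since only $P^2$ appears, homophily and heterophily are treated alike.

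\paragraph{Related constructions.}
Similarity through meeting walks is the idea of SimRank \cite{jeh}. Its variant PSimRank \cite{fogaras} couples the walks by a shared random ranking of the nodes, and a GAT head also ranks nodes independently of the query \cite{brody}. Coalescing walks and Green's function covariances are classical for the voter model \cite{bramson}. In these constructions the walks are prescribed. In \eqref{eq:rec} they are generated by the network and change from layer to layer.

\paragraph{Which notion of oversmoothing fails.}
The energy grows, the nodes stay almost equidistant, and $\tr\bar K^{(\ell)}/\|\bar K^{(\ell)}\|\ge cn/d$ for $\ell\ge L^7$, because $\|G\|\le Cd$. The component shared by all nodes grows faster still. Lemma~\ref{lem:simplex} shows that the \emph{uncentred} kernel $nK^{(\ell)}/\tr K^{(\ell)}$ tends to $\one\one^\top$. Thus the uncentred non-collapse stated in \cite{ayday} for linear attention does not carry over to softmax and ReLU in this regime, although the community information survives.

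\begin{remark}[A condition on $\beta$ is necessary]\label{rem:small}
Fix the graph and the input, and let $1<s<\lambda_2^{-2}$. For all sufficiently small $\beta$, the energy of GAT-GP decays exponentially (Appendix~\ref{app:gcn}).
\end{remark}

\section{Analysis under the Contextual Stochastic Block Model}
Split the nodes into $k$ communities of equal size, and let $c(a)$ be the community of $a$. Fix a symmetric stochastic $k\times k$ matrix $B$ with positive entries. Each edge $\{a,b\}$ is present independently with probability $(k\bar d/n)B_{c(a)c(b)}$. Each label is revealed independently with a fixed probability $r\in(0,1)$. The features are arbitrary subject to (A2). With high probability this covers normalised Gaussian mixtures of dimension at least $C\log n$ with bounded signal-to-noise ratio.

We consider two readouts. The \emph{nearest-mean rule} assigns a node to the class whose labelled nodes have the closest mean representation. It is linear, and unaffected by centring or scaling the kernel. \emph{GP regression} fits one-hot labels with kernel $(2/\bar d)\bar K^{(\ell)}$ and noise variance $\tau$, and predicts the largest coordinate. Ties count as errors.

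\begin{corollary}[Deep attention retains all communities]\label{cor:sbm}
Let $s>1$, $\beta\ge L^{C}$ and $L^{C}\le\bar d\le\sqrt n$, for a sufficiently large constant $C$. With probability $1-o(1)$, GAT-GP and GT-GP satisfy (i) and (ii) simultaneously at all depths $L^7\le\ell\le\infty$, and GCN-GP satisfies (iii).
\begin{itemize}
\item[(i)] If the rows of $B$ are distinct, the nearest-mean rule classifies every node correctly.
\item[(ii)] If $B$ is invertible and $\tau>0$ is a sufficiently small constant, GP regression has accuracy $1-o(1)$.
\item[(iii)] Suppose that $K^{(0)}$ is positive definite, and that one nontrivial eigenvalue of $B$ is nonzero and larger in modulus than all the other nontrivial ones. Then GP regression at $\ell=\infty$ has accuracy at most $2/k$, for every $\tau>0$.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:sbm}. The condition in (i) cannot be weakened, since the graph does not distinguish communities with equal rows.

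\begin{tcolorbox}[title=Summary of Infinite-Depth Behaviour]
Deep convolution and deep attention both forget the input features. After centring, convolution retains one eigenvector of the graph. Attention with large logits retains the Green's function, and with it every community.
\end{tcolorbox}

\section{Discussion}
In the regime of Theorem~\ref{thm:main}, attention does more than delay oversmoothing. It changes the infinite-depth kernel from a rank-one matrix into a classical prior for semi-supervised learning. The sparse mask matters, because it makes the walks meet rarely. On the complete graph with self-loops and $\alpha=1$, all rows of a GAT head coincide and one layer erases every difference between nodes.

The result concerns the GP limit, with features that grow exponentially in depth and with saturated attention. It says nothing about gradient training, which can be unstable for saturated attention \cite{goldt}. The powers of $\log n$ are not optimised and give no guarantee at benchmark sizes. We report no experiments.

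\paragraph{Broader Perspective}
Three questions remain open. The first is the location of the transition in $\beta$ between Remark~\ref{rem:small} and Theorem~\ref{thm:main}. The second is the limit on bounded-degree and geometric graphs, where neighbourhood overlaps are not small. The third is whether a mask can be designed so that the deep kernel approximates a prescribed prior; formula \eqref{eq:green} makes this a question about the graph alone.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\paragraph{Proof technique.}
We follow the logarithms of the pairwise distances.
\begin{itemize}
\item Section~\ref{a:layer} replaces the softmax by the choice of one neighbour, and ReLU by a scalar map.
\item Section~\ref{a:select} shows that, near a regular simplex, the choices of two nodes are close to independent random walk steps, with \emph{multiplicative} errors.
\item Section~\ref{a:simplex} shows that ReLU brings every admissible input close to a simplex, and that mixing keeps it there forever.
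\item Sections~\ref{a:green}--\ref{a:rate} prove (II) by a path expansion, (I) by a contraction argument, and (III) by averaging.
\end{itemize}
The standard facts (F1)--(F4) that we use are stated in Section~\ref{a:aux}.

Constants $C,c>0$ depend only on $\kappa,\lambda,\alpha,s$. We take $C_0\ge120$ large, and then $n$ large. Write $\osc u=\max u-\min u$ and $\Omega=\{(a,b):a\ne b\}$. For a kernel $K$ with $D=D(K)$, let
\[
m=\min_\Omega D,\qquad M=\max_\Omega D,\qquad\eta=\log(M/m).
\]
If $m>0$, the \emph{winner} $I(a)=\arg\max_{i\in\N_a}E_{ai}$ is almost surely unique. Put
\[
Q(ab,ij)=\Prob(I(a)=i,\ I(b)=j),\qquad\chi(ab)=\Prob(I(a)=I(b)),
\]
and let $Q$ act on functions on $\Omega$ by $(Qu)(ab)=\sum_{(i,j)\in\Omega}Q(ab,ij)u(ij)$. Counting paths of length two from one node gives $d^2\le\kappa d+nL^2$. In particular, two neighbourhoods never cover $V$.

\subsection{One layer}\label{a:layer}
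\begin{lemma}[Softmax selects the winner]\label{lem:soft}
Let the diagonal of $K$ lie in $[\frac12,1]$, let $m>0$, and let the logits be generated from $K$ with scale $\beta'$. Then for all $a,b,i$,
\[
\big|\E[SKS^\top]_{ab}-\E K_{I(a)I(b)}\big|\le\delta:=\frac{C\sqrt L}{\beta'm},
\qquad\Prob(I(a)=i)\le d^{-cm/M}.
\]
In particular, $D(\E[SKS^\top])=QD+O(\delta)$ on $\Omega$.
\end{lemma}
\begin{proof}
In both models, row $a$ of the logits equals $\beta''z$ up to a term common to the row, where $z\sim N(0,K)$ and $\beta''\ge\beta'/\sqrt2$. Let $p$ be the softmax of $\alpha\beta''z$ on $\N_a$. Since $\sigma$ has slope at least $\alpha$, we have $S_{aI(a)}\ge\max_ip_i\ge\sum_ip_i^2$. By (F2) and Gaussian integration by parts,
\[
\sqrt{8L}\ge\E\sum_ip_iz_i=\frac{\alpha\beta''}2\,\E\sum_{i,j}p_ip_jD_{ij}\ge\frac{\alpha\beta''m}2\,\E\big[1-S_{aI(a)}\big].
\]
Row $a$ of $S$ is at $\ell_1$-distance $2(1-S_{aI(a)})$ from the indicator of $I(a)$, and $|K_{ij}|\le1$. This proves the first bound.

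For the second, let $Z=\max_{j\in\N_a}(z_j-z_i)$. If $I(a)=i$ then $Z=0$. By (F2), $\E Z\ge c\sqrt{m\log d}$ and $\Prob(Z\le0)\le e^{-(\E Z)^2/2M}$.
\end{proof}

Define $F(x)=\int_0^x\big(1-\frac2\pi\arcsin\frac{\sqrt u}2\big)du$ on $[0,4]$, and $F_q(x)=qF(x/q)$.

\begin{lemma}[ReLU acts on distances]\label{lem:relu}
If the diagonal of $\Sigma$ lies in $[q-\omega,q]\subset[\frac12,1]$, then $\Phi(\Sigma)$ has the same diagonal as $\Sigma$, and $D(\Phi(\Sigma))_{ab}=F_q(D(\Sigma)_{ab})+O(\omega)$.
\end{lemma}
\begin{proof}
By \cite{cho}, $\Phi(\Sigma)_{ab}=\sqrt{\Sigma_{aa}\Sigma_{bb}}\,J(\rho)$, where $\rho$ is the correlation of $a$ and $b$, $J(1)=1$, and $J'(\rho)=1-\frac1\pi\arccos\rho\in[0,1]$. Now use $\rho=1-D(\Sigma)_{ab}/2q+O(\omega)$ and $F(x)=2-2J(1-x/2)$.
\end{proof}

The function $F$ is increasing and concave with $F(0)=0$, so $F_q\le F$ for $q\le1$. Expanding the arcsine gives
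\begin{equation}\label{eq:F}
\frac1{3\pi}\le F(x)^{-1/2}-x^{-1/2}\le\frac1{3\pi}+C\sqrt x .
\end{equation}
Hence the iterates satisfy $F^t(x)^{-1/2}=t/3\pi+O(\log(t+2))$, uniformly for $x\in[2/\kappa,4]$. This is the known decay for deep ReLU networks \cite{hayou}. For $q\in[\frac12,1]$, the function $\psi_q(y)=-\log F_q(e^{-y})$ is increasing and satisfies
\begin{equation}\label{eq:psi}
0\le\psi_q(y)-y\le Ce^{-y/2},\qquad1-Ce^{-y/2}\le\psi_q'(y)\le1 .
\end{equation}

\subsection{The law of the winners}\label{a:select}
\begin{lemma}[Comparison of orthant probabilities]\label{lem:orth}
Let $Y,Y'$ be centred Gaussian vectors with unit variances and the same dimension, at most $2n$. Suppose that distinct coordinates of $Y$ have correlation at most $3/4$, and that some standard Gaussian $\zeta$, jointly Gaussian with $Y$, has correlation at least $1/10$ with every coordinate. If each correlation of $Y'$ exceeds the corresponding one of $Y$ by at most $\Delta\in[0,1/8]$, then
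\[
\Prob(Y'>0)\le e^{CL^2\Delta}\,\Prob(Y>0).
\]
\end{lemma}
\begin{proof}
The function $p(x)=\Prob(Y+x\one>0)$ is nondecreasing, and log-concave by (F3). Write $Y_k=c_k\zeta+Y_k^\perp$ with $Y^\perp$ independent of $\zeta$. Then
\[
p(-1)\ge\Prob(\zeta\ge40\sqrt L)\,\Prob\big(\min_kY_k^\perp\ge-3\sqrt L\big)\ge e^{-CL}.
\]
So $\log p$ has a supergradient $\vartheta\in[0,CL]$ at $0$, and $p(x)\le p(0)e^{\vartheta x}$ for all $x$. Let $t=8\Delta$, and let $\xi$ be an independent standard Gaussian. Passing from $Y$ to $Y+\sqrt t\,\xi\one$ raises a correlation $\rho\le3/4$ by $t(1-\rho)/(1+t)\ge\Delta$. By (F1), $\Prob(Y'>0)\le\E p(\sqrt t\,\xi)\le p(0)e^{\vartheta^2t/2}$.
\end{proof}

\begin{lemma}[Winners near a simplex]\label{lem:select}
Let the diagonal of $K$ lie in $[\frac12,1]$ and let $\eta,M\le L^{-4}$. Put $\epsilon=CL^2(\eta+M+1/d)$, and let $a\ne b$.
\begin{itemize}
\item[(a)] For $i\ne j$, $Q(ab,ij)\le(1+\epsilon)P_{ai}P_{bj}$. If also $j\notin\N_a$ and $i\notin\N_b$, then $Q(ab,ij)\ge(1-\epsilon)P_{ai}P_{bj}$.
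\item[(b)] $\Prob(I(a)=i)=(1\pm\epsilon)P_{ai}$ and $\chi(ab)=(1\pm\epsilon)\Gamma_{ab}\le L^2/d$.
\item[(c)] For GAT-GP, $Q$ depends only on $D$ up to scale. If $D'$ also has $\eta\le L^{-4}$ and $\Delta=\osc\log(D/D')$, then $Q'(ab,ij)=e^{\pm CL^2\Delta}Q(ab,ij)$ for all $i,j$, including $i=j$.
\end{itemize}
\end{lemma}
\begin{proof}
For sets $\mathcal U\ni i$ and $\mathcal W\ni j$ with $\mathcal U\cup\mathcal W\ne V$, consider the event that $i$ maximises $E_{a\cdot}$ on $\mathcal U$ and $j$ maximises $E_{b\cdot}$ on $\mathcal W$. It is the orthant event of the differences $E_{ai}-E_{ak}$, $k\in\mathcal U\setminus\{i\}$, and $E_{bj}-E_{bk'}$, $k'\in\mathcal W\setminus\{j\}$. Their correlations are
\begin{equation}\label{eq:corr}
\rho_{ab}\,\frac{D_{ik'}+D_{kj}-D_{ij}-D_{kk'}}{2\sqrt{D_{ik}D_{jk'}}}
=\tfrac12\big(1_{i=j}+1_{k=k'}-1_{i=k'}-1_{k=j}\big)+O(\eta+M).
\end{equation}
Here $\rho_{ab}=1$ for GAT-GP, and $\rho_{ab}=K_{ab}/\sqrt{K_{aa}K_{bb}}\ge1-M$ for GT-GP. Two differences in the same row are covered by taking $b=a$ and $j=i$.

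Call the event \emph{clean} if $i=j$ and $\mathcal U\cap\mathcal W=\{i\}$, or if $i\ne j$ and at least one of $j\notin\mathcal U$, $i\notin\mathcal W$ holds. In the second case assume $j\notin\mathcal U$, by symmetry. For a clean event, \eqref{eq:corr} bounds the correlations of distinct coordinates by $\frac12+o(1)$. Choose $w\notin\mathcal U\cup\mathcal W$, and let $\zeta$ be the normalisation of $E_{ai}+2E_{aj}-3E_{aw}$. By \eqref{eq:corr}, its correlation with each coordinate is at least $28^{-1/2}-o(1)>1/10$.

Lemma~\ref{lem:orth} therefore applies to clean events in both directions. Their probabilities are within a factor $e^{CL^2(\eta+M)}$ of those in the model $E_{ai}=z_i$ with i.i.d.\ $z_i$. In that model the probability is
\[
\frac1{|\mathcal U\cup\mathcal W|}\quad\text{if }i=j,\qquad\quad
\frac1{|\mathcal U\cup\mathcal W|}\Big(\frac1{|\mathcal U|}+\frac1{|\mathcal W|}\Big)\quad\text{if }j\notin\mathcal U\text{ and }i\notin\mathcal W .
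\]
The second formula follows by conditioning on whether $i$ or $j$ is the maximiser on the union.

(a) We may assume $i\in\N_a$ and $j\in\N_b$. Take $\mathcal U=\N_a\setminus\{j\}$ and $\mathcal W=\N_b\setminus\{i\}$, and use $|\N_a\cap\N_b|\le L^2$. This event contains $\{I(a)=i,I(b)=j\}$, and equals it under the extra condition.

(b) For the first claim take $\mathcal U=\N_a$ and $\mathcal W=\{i\}$. For the second, let $i\in\N_a\cap\N_b$ and take $\mathcal U=\N_a$, $\mathcal W=(\N_b\setminus\N_a)\cup\{i\}$. This clean event contains $\{I(a)=I(b)=i\}$. On the difference, $I(a)=i$ and $I(b)$ is another common neighbour, which has probability $O(L^2/d^2)$ by (a). Hence $Q(ab,ii)=(1\pm\epsilon)/(d_a+d_b)$. Sum over $i$.

(c) In GAT-GP both rows rank the nodes by the same $z\sim N(0,K)$, so two distinct winners cannot both be common neighbours. Every event $\{I(a)=i,I(b)=j\}$ is thus either null for both kernels or equal to a clean event. The left side of \eqref{eq:corr} changes by $O(\Delta)$ from $D$ to $D'$, and Lemma~\ref{lem:orth} applies.
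\end{proof}

Call a stochastic matrix on $V$ (respectively $\Omega$) \emph{walk-like} if each row is within total variation distance $CL^{-2}$ of the corresponding row of $P$ (respectively $P\otimes P$). For this it suffices that its entries are at most $1+CL^{-2}$ times those of $P$ (respectively $P\otimes P$).

\begin{lemma}[Mixing]\label{lem:mix}
There is an integer $T$ of order $L$ with the following property. If $u_{t+1}=R_tu_t+w_t$ for $t_0\le t<\ell$, where $R_t$ is walk-like and $\osc w_t\le CL^{-2}\osc u_t+v_t$ with $v_t\ge0$, then
\[
\osc u_\ell\le4\cdot2^{-(\ell-t_0)/T}\osc u_{t_0}+C\sum_{t=t_0}^{\ell-1}2^{-(\ell-t)/T}v_t .
\]
\end{lemma}
\begin{proof}
Reversibility and (A1) give
\begin{equation}\label{eq:gap}
\|P^t-\one\pi^\top\|\le\sqrt\kappa\,\lambda^t .
\end{equation}
Choose $T$ of order $L$ so that every row of $P^T$ is within $1/32$ of $\pi$ in total variation. By step-by-step coupling, the rows of a product of $T$ walk-like matrices are within $O(TL^{-2})$ of those of $P^T$ or $(P\otimes P)^T$. Any two rows are thus within $1/4$, so the product contracts oscillations by a factor $1/4$.

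Let $\bar v$ be the sum of the $v_t$ over a block of at most $T$ steps starting at $t'$. Inside the block, $\osc u_t\le(1+CL^{-2})^T(\osc u_{t'}+\bar v)\le2(\osc u_{t'}+\bar v)$. For a full block it follows that
\[
\osc u_{t'+T}\le\tfrac14\osc u_{t'}+CTL^{-2}(\osc u_{t'}+\bar v)+\bar v\le\tfrac12\osc u_{t'}+2\bar v.
\]
Iterate over blocks.
\end{proof}

\subsection{The kernel approaches a simplex and stays there}\label{a:simplex}
Put $K_\ell=s^{-\ell}K^{(\ell)}$. Then $K_{\ell+1}=\Phi(\E[SK_\ell S^\top])$, where the logits are generated from $K_\ell$ with a scale $\beta_\ell\ge\beta s^{\ell/2}$. The quantities $D_\ell,m_\ell,M_\ell,\eta_\ell,Q_\ell,\chi_\ell,\delta_\ell$ refer to $K_\ell$. Since $S$ is stochastic, the diagonal of $K_\ell$ is at most $1$. On $\Omega$ define
\[
f_\ell=-\log D_\ell,\qquad g_\ell=-\log(1-\chi_\ell).
\]

\begin{lemma}\label{lem:simplex}
Let $\ell_0=\lceil L^6\rceil$. For all $\ell\ge\ell_0$, the diagonal of $K_\ell$ lies in $[\frac12,1]$, $\eta_\ell\le L^{-4}$, $M_\ell\le C/\ell^2$, and
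\begin{equation}\label{eq:f}
f_{\ell+1}=\psi_{q_\ell}(g_\ell+R_\ell f_\ell)+O(e_\ell),\qquad e_\ell=L^{-50}\,2^{-(\ell-\ell_0)/2T}.
\end{equation}
Here $q_\ell\in[\frac12,1]$, and $R_\ell$ is a walk-like matrix on $\Omega$ with entries $e^{\pm\eta_\ell}Q_\ell(ab,ij)/(1-\chi_\ell(ab))$. For $\ell\ge2\ell_0$ we have $\eta_\ell\le CL^3/d$.
\end{lemma}
\begin{proof}
\emph{The first $\ell_0$ layers.} Let $\xi=L^{-12}$. We show by induction on $\ell\le\ell_0$ that the diagonal of $K_\ell$ is at least $1-\ell L^{-100}$ and that
\begin{equation}\label{eq:burn}
e^{-\ell\xi}F^\ell(2/\kappa)\le m_\ell\le M_\ell\le e^{\ell\xi}F^\ell(4).
\end{equation}
For $\ell=0$ this is (A2). Assume it at $\ell<\ell_0$. Concavity gives $F^\ell(4)\le2\kappa F^\ell(2/\kappa)$, so $M_\ell\le3\kappa m_\ell$. Also $m_\ell\ge cL^{-12}$ by \eqref{eq:F}. Lemma~\ref{lem:soft} gives $\delta_\ell\le L^{-100}$ and, for $C_0$ large, $\chi_\ell\le L^2d^{-c/3\kappa}\le L^{-13}$. The diagonal therefore drops by at most $L^{-100}$, and the distances after attention lie in $[e^{-\xi/2}m_\ell,e^{\xi/2}M_\ell]$. Apply Lemma~\ref{lem:relu} with $q=1$ and $\omega=L^{-93}$. Since $F$ is increasing and concave with $F(0)=0$, it does not enlarge multiplicative errors, and \eqref{eq:burn} follows at $\ell+1$.

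By \eqref{eq:burn} and the asymptotics of $F^t$, both $m_{\ell_0}$ and $M_{\ell_0}$ have order $L^{-12}$, and
\[
\eta_{\ell_0}\le2\ell_0\xi+C(\log\ell_0)/\ell_0\le L^{-5}.
\]

\emph{All later layers.} Suppose that for $\ell_0\le t\le\ell$ the diagonal of $K_t$ is at least $\frac12$, and
\begin{equation}\label{eq:hyp}
\eta_t\le L^{-4},\qquad M_t\le L^{-6},\qquad m_t\ge m_{\ell_0}e^{-(t-\ell_0)/L^2}.
\end{equation}
For these $t$ we have $\delta_t\le L^{-100}s^{-t/4}$, and Lemma~\ref{lem:select} holds with $\epsilon\le CL^{-2}$. The diagonal evolves by
\[
(K_{t+1})_{aa}=\sum_i\Prob(I(a)=i)\,(K_t)_{ii}+O(\delta_t).
\]
Summing the errors shows that it is still at least $\frac12$ at time $\ell+1$. By Lemma~\ref{lem:mix}, its oscillation $\omega_t$ is at most $CL^{-93}2^{-(t-\ell_0)/T}$ for $\ell_0\le t\le\ell+1$. Together with \eqref{eq:hyp}, this gives $(\delta_t+\omega_{t+1})/m_t\le e_t$.

By (F4), $-\log(Q_tD_t)=g_t+R_tf_t$ with $R_t$ as in the statement; it is walk-like by Lemma~\ref{lem:select}. Lemmas~\ref{lem:soft} and~\ref{lem:relu}, with $q_t=\max_a(K_{t+1})_{aa}$, now give \eqref{eq:f} for $\ell_0\le t\le\ell$.

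It remains to prove \eqref{eq:hyp} at $\ell+1$. By \eqref{eq:psi}, $f_{t+1}=R_tf_t+w_t$ with $\osc w_t\le CL^{-3}\osc f_t+C(L^2/d+e_t)$. Since $\osc f_t=\eta_t$, Lemma~\ref{lem:mix} gives
\begin{equation}\label{eq:eta}
\eta_{\ell+1}\le5L^{-5}\,2^{-(\ell+1-\ell_0)/2T}+CL^3/d\le L^{-4}.
\end{equation}
Since $g_t\ge0$, we have $M_{t+1}\le e^{Ce_t}F(M_t)$. As $\sum_te_t\le L^{-48}$, it follows that $M_{\ell+1}\le2M_{\ell_0}\le L^{-6}$. Finally,
\[
\max f_{\ell+1}\le\max f_\ell+C(L^2/d+L^{-3}+e_\ell)\le\max f_\ell+L^{-2}.
\]
This closes the induction. The bound on $M_{t+1}$ and \eqref{eq:F} give $M_\ell^{-1/2}\ge\frac12\big(M_{\ell_0}^{-1/2}+(\ell-\ell_0)/3\pi\big)\ge c\ell$. The last claim follows from \eqref{eq:eta}.
\end{proof}

\subsection{Proof of part (II)}\label{a:green}
Let $L^7\le\ell<\infty$; the case $\ell=\infty$ follows by (I). The claim about distances is in Lemma~\ref{lem:simplex}. Put $T_1=T\lceil5L\rceil=O(L^2)$, $t_0=\ell-T_1$ and $\epsilon=C(L^5/d+1/\ell)$. Then $\epsilon T_1=o(1)$. For $t\ge t_0$, Lemma~\ref{lem:select} holds with this $\epsilon$, and $e_t\le n^{-4}$.

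\emph{Separating the meetings.} Define a sequence without the meeting term by $\bar f_{t_0}=f_{t_0}$ and $\bar f_{t+1}=\psi_{q_t}(R_t\bar f_t)$. Its minimum does not decrease, so $e^{-\bar f_t}\le C/\ell^2$. By \eqref{eq:psi} and Lemma~\ref{lem:mix}, $\osc\bar f_\ell\le n^{-3}$. By the mean value theorem, $h_t=f_t-\bar f_t$ satisfies
\begin{equation}\label{eq:h}
h_{t_0}=0,\qquad h_{t+1}=\gamma_t(g_t+R_th_t)+O(n^{-4}),
\end{equation}
where $\gamma_t$ is diagonal with entries in $[1-C/\ell,1]$. Regard $h=h_\ell$ as an $n\times n$ matrix with zero diagonal.

\emph{Path expansion.} Let $U=\sum_{t<T_1}P^t\Gamma(P^t)^\top$. The entry $U_{ab}$ is a sum over $t<T_1$ and over pairs of paths $a=x_0,\dots,x_t$ and $b=y_0,\dots,y_t$, with weight
\[
\Gamma_{x_ty_t}\prod_{u<t}P_{x_ux_{u+1}}P_{y_uy_{u+1}}.
\]
Call a pair \emph{good} if $x_0\ne y_0$ and if $y_{u+1}\notin\N_{x_u}$ and $x_{u+1}\notin\N_{y_u}$ for all $u<t$. A good pair stays in $\Omega$. Unrolling \eqref{eq:h} expresses $h_{ab}$, up to $O(n^{-3})$, as a sum of nonnegative weights over the pairs that stay in $\Omega$. By Lemma~\ref{lem:select}(a,b), each weight is at most $1+C\epsilon T_1$ times its weight in $U$. For good pairs it is also at least $1-C\epsilon T_1$ times that weight. Writing $U^{\rm bad}$ for the contribution to $U$ of the other pairs, we obtain
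\begin{equation}\label{eq:hU}
|h_{ab}-U_{ab}|\le C\epsilon T_1U_{ab}+U^{\rm bad}_{ab}+Cn^{-3}.
\end{equation}

We now sum over $b$. Expand $\Gamma_{x_ty_t}$ as a sum over common neighbours $i$, and join the two paths into
\[
(W_0,\dots,W_{2t+2})=(x_0,\dots,x_t,i,y_t,\dots,y_0).
\]
The weight of this path is its probability under the random walk from $a$, multiplied by
\[
\frac{d_{x_t}d_id_{y_t}}{(d_{x_t}+d_{y_t})d_b}\le Cd.
\]
Hence $\|U\|_\infty\le CdT_1$. For the random walk, $\Prob(W_{j'}=W_j)\le1/d$ whenever $j'>j$. For $j'\ge j+2$, (A1) then gives
\[
\Prob(W_{j'}\in\N_{W_j})\le\Prob(W_{j'-1}=W_j)+L^2/d\le2L^2/d .
\]
A bad pair requires one of $2t+1$ events of these two types, so $\|U^{\rm bad}\|_\infty\le CT_1^2L^2$. By \eqref{eq:hU},
\begin{equation}\label{eq:err}
\|h-U\|_\infty\le C(\epsilon T_1^2d+T_1^2L^2)\le C(L^9+L^4d/\ell).
\end{equation}

\emph{Returning to the kernel.} Equation~\eqref{eq:h} gives $|h_{ab}|\le CL^4/d$, and \eqref{eq:err} gives $\|h\|_\infty\le CdL^2$. So $\sum_bh_{ab}^2\le CL^6$. With $2\mu=\max e^{-\bar f_\ell}$,
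\begin{equation}\label{eq:D}
(D_\ell)_{ab}=2\mu\big(1-h_{ab}+O(h_{ab}^2+n^{-3})\big)\qquad(a\ne b).
\end{equation}
Since $\Pi K_\ell\Pi=-\frac12\Pi D_\ell\Pi$ and $\|\Pi\|_\infty\le2$, it follows that
\[
\|\mu^{-1}\Pi K_\ell\Pi-\Pi h\Pi\|_\infty\le CL^6,\qquad\tr(\Pi K_\ell\Pi)=n\mu\big(1+O(L^4/d)\big).
\]
Therefore $\|\bar K^{(\ell)}-\Pi h\Pi\|_\infty\le CL^6$. Finally, $\Pi P^t=\Pi(P^t-\one\pi^\top)$, so \eqref{eq:gap} gives $\|G-\Pi U\Pi\|_\infty\le1$. Combining these bounds with \eqref{eq:err} proves (II).\qed

\subsection{Proof of part (I)}
Here the graph is fixed and $\ell\to\infty$. Let $\mathcal H(D)=QD$, where $Q$ is the law of the GAT-GP winners for $D$. We claim that in both models
\begin{equation}\label{eq:pseudo}
\max_\Omega\big|\log D_{\ell+1}-\log\mathcal H(D_\ell)\big|\longrightarrow0 .
\end{equation}
For GAT-GP this follows from \eqref{eq:psi}, \eqref{eq:f} and $M_\ell\to0$. For GT-GP, rows $a$ and $b$ of the logits are positive multiples of $z$ and $z'=\rho_{ab}z+(1-\rho_{ab}^2)^{1/2}z''$, where $z,z''$ are independent with law $N(0,K_\ell)$. Each difference $z_i-z_j$ has correlation $\rho_{ab}$ with $z_i'-z_j'$. So $z$ and $z'$ rank the nodes identically, except with probability at most $n^2\arccos\rho_{ab}\to0$. This proves \eqref{eq:pseudo} for GT-GP too.

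Let $D,D'$ both have $\eta\le L^{-4}$, and put $u=\log(D/D')$. Then
\[
\log\frac{\mathcal H(D)}{\mathcal H(D')}=\log\frac{QD}{QD'}+\log\frac{QD'}{Q'D'} .
\]
Apply (F4) to the probability vector proportional to $Q(ab,\cdot)D'$. It shows that the first term equals $Ru$ for a walk-like $R$. For the second term, Lemma~\ref{lem:select}(b,c) gives
\[
(Q-Q')D'=(Q-Q')(D'-m')+m'(\chi'-\chi)=O\big(m'L^2(L^{-4}+L^2/d)\osc u\big).
\]
Consequently,
\begin{equation}\label{eq:contract}
\log\big(\mathcal H(D)/\mathcal H(D')\big)=Ru+O(L^{-2}\osc u).
\end{equation}

Take two admissible trajectories $D_t,D_t'$ on the same graph, possibly equal, and let $j\ge0$. By \eqref{eq:pseudo} and \eqref{eq:contract}, Lemma~\ref{lem:mix} applies to $u_t=\log(D_t/D'_{t+j})$, with $v_t\to0$ uniformly in $j$. Hence $\sup_j\osc\log(D_\ell/D'_{\ell+j})\to0$. Taking equal trajectories shows that $D_\ell/M_\ell$ is a Cauchy sequence. Taking different ones shows that its limit $D_\star$ is common to all of them. Since $\bar K^{(\ell)}$ is a continuous function of $D_\ell/M_\ell$, (I) follows.\qed

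\subsection{Proof of part (III)}\label{a:rate}
The map $\mathcal H$ is homogeneous, and continuous by \eqref{eq:contract}. By \eqref{eq:pseudo}, $M_{\ell+1}/M_\ell$ therefore converges to a number $\varrho$ with $\mathcal H(D_\star)=\varrho D_\star$. The ratio of energies tends to $s\varrho$. With $\langle u\rangle=\sum_\Omega\pi_a\pi_bu(ab)$, we have $\varrho=\lim\langle Q_\ell D_\ell\rangle/\langle D_\ell\rangle$.

Take $\ell\ge d$, so that $\epsilon=O(L^5/d)$, and drop the index $\ell$. By \eqref{eq:D}, $D=2\mu(1-u)$ with $|u|\le CL^4/d$ and $\langle|u|\rangle\le CL^2d/n$. For $i\ne j$, Lemma~\ref{lem:select}(a) and $\pi_aP_{ai}=\pi_iP_{ia}$ give
\[
\sum_{(a,b)\in\Omega}\pi_a\pi_bQ(ab,ij)=(1+O(\epsilon))\pi_i\pi_j .
\]
For the lower bound, restrict the sum to $a\in\N_i\setminus\N_j$ and $b\in\N_j\setminus\N_i$. Since $QD=2\mu(1-\chi-Qu)$, we obtain
\[
\langle D\rangle-\langle QD\rangle=2\mu\big(\langle\chi\rangle+\langle Qu\rangle-\langle u\rangle\big)=2\mu\big(\langle\chi\rangle+O(\epsilon L^2d/n)\big).
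\]
The identity $\sum_{a,b}|\N_a\cap\N_b|=\sum_id_i^2$ shows that $\pi^\top\Gamma\pi$ has order $d/n$, and equals $d/2n$ in the regular case. The diagonal contributes $O(1/n)$ to it. So $\langle\chi\rangle=(1+O(\epsilon))\pi^\top\Gamma\pi$ by Lemma~\ref{lem:select}(b). Dividing by $\langle D\rangle=2\mu(1+O(L^4/d))$ proves (III).\qed

\subsection{Auxiliary results}\label{a:aux}
\begin{itemize}
\item[(F1)] \emph{Slepian's inequality} \cite{lt}. If centred Gaussian vectors $Y,Y'$ have unit variances and $\E Y_iY_j\le\E Y_i'Y_j'$ for all $i,j$, then $\Prob(Y>0)\le\Prob(Y'>0)$.
\item[(F2)] \emph{Gaussian maxima} \cite{lt}. If $z\in\mathbb R^N$ is centred Gaussian and $m\le\E(z_i-z_j)^2\le M$ for $i\ne j$, then $c\sqrt{m\log N}\le\E\max_iz_i\le\sqrt{2M\log N}$. A maximum $Z$ of jointly Gaussian variables with variances at most $M$ satisfies $\Prob(Z\le\E Z-t)\le e^{-t^2/2M}$ for $t\ge0$.
\item[(F3)] \emph{Log-concavity} \cite{prekopa}. For a Gaussian vector $Y$ and an open convex set $\mathcal C$, the function $x\mapsto\Prob(Y+x\in\mathcal C)$ is log-concave.
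\item[(F4)] For a probability vector $p$ and any vector $x$, there is a probability vector $\tilde p$ with $\tilde p_i=e^{\pm\osc x}p_i$ and $\log\sum_ip_ie^{x_i}=\sum_i\tilde p_ix_i$. Indeed, differentiating $\log\sum_ip_ie^{tx_i}$ in $t$ shows that $\tilde p_i=\int_0^1p_ie^{tx_i}/\sum_jp_je^{tx_j}\,dt$ works.
\end{itemize}

\section{Proofs of Proposition~\ref{prop:gcn} and Remark~\ref{rem:small}}\label{app:gcn}
In this appendix, constants may depend on the graph and the input. Let $v_1=\one,v_2,\dots,v_n$ be eigenvectors of $P$, orthonormal in $\ell^2(\pi)$. Put $w_j=\diag(\pi)v_j$ and $x_j(K)=w_j^\top Kw_j$. Then $x_j(PKP^\top)=\lambda_j^2x_j(K)$, and $x_j(K)=-\frac12w_j^\top D(K)w_j$ for $j\ge2$. The quantity
\[
\mathcal E(K)=\sum_{j\ge2}x_j(K)=\tfrac12\sum_{a,b}\pi_a\pi_bD(K)_{ab}
\]
is comparable to the energy and to $\max D(K)$. The map $\Phi$ preserves the diagonal and decreases no entry, because $J(\rho)\ge\rho$. So it does not increase $\mathcal E$.

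\begin{proof}[Proof of Proposition~\ref{prop:gcn}]
By homogeneity we may take $s=1$. Then $\mathcal E(K^{(\ell)})\le C\lambda_2^{2\ell}$. Also, $\pi^\top K^{(\ell)}\pi$ is nondecreasing, and it is positive at $\ell=1$ because $K^{(1)}$ is nonzero with nonnegative entries. Hence, for large $\ell$, the largest angle $\theta_\ell$ between two nodes in $\Sigma=PK^{(\ell)}P^\top$ is $O(|\lambda_2|^\ell)$. Since $J(\rho)-\rho\le(1-\rho)\arccos\rho$, the map $\Phi$ changes each distance by a factor $1+O(\theta_\ell)$. Thus
\[
x_j(K^{(\ell+1)})=\lambda_j^2x_j(K^{(\ell)})+O(|\lambda_2|^{3\ell})\qquad(j\ge2),
\]
which gives $x_j(K^{(\ell)})=o(\lambda_2^{2\ell})$ for $j\ge3$.

For $g\sim N(0,\Sigma)$, write $g^+=(g+|g|)/2$. By symmetry,
\[
x_2(\Phi(\Sigma))=\tfrac12\E(w_2^\top g)^2+\tfrac12\E(w_2^\top|g|)^2 .
\]
This is at least $\frac12x_2(\Sigma)$, so $x_2$ never vanishes. The two squares agree when all coordinates of $g$ have the same sign, which fails with probability at most $n\theta_\ell$. By Cauchy--Schwarz, $x_2(\Phi(\Sigma))\ge(1-C\sqrt{\theta_\ell})x_2(\Sigma)$. These errors are summable, so $x_2(K^{(\ell)})\ge c\lambda_2^{2\ell}$.

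Now expand $\Pi K\Pi=\sum_{i,j\ge2}(w_i^\top Kw_j)\Pi v_iv_j^\top\Pi$ and use $|w_i^\top Kw_j|\le\sqrt{x_ix_j}$. The term $i=j=2$ dominates, and both claims follow.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:small}]
Realise $K$ as the Gram matrix of a family of vectors, so that $\mathcal E(K)$ is their variance under $\pi$. The softmax and $\sigma$ are Lipschitz, so $\E\|S-P\|_\infty^2\le C\beta^2\mathcal E(K)$. Since $(S-P)\one=0$, aggregating with $S$ instead of $P$ moves each vector by at most $C\|S-P\|_\infty\sqrt{\mathcal E(K)}$. The triangle inequality in $L^2$ gives, for $\mathcal E_\ell=\mathcal E(K^{(\ell)})$,
\[
\mathcal E_{\ell+1}\le s\big(|\lambda_2|+C\beta\sqrt{\mathcal E_\ell}\big)^2\mathcal E_\ell .
\]
For small $\beta$ the factor is below $1$ at $\ell=0$, and by induction it does not increase.
\end{proof}

\section{Proof of Corollary~\ref{cor:sbm}}\label{app:sbm}
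Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix and $\Lambda$ the diagonal indicator matrix of the labelled nodes. Put $\Pi_k=I_k-\frac1k\one\one^\top$ and $\epsilon_0=\sqrt{L/\bar d}$. Chernoff bounds and the matrix Bernstein inequality \cite{tropp} show that, with probability $1-o(1)$:
\begin{itemize}
\item all degrees are $(1+O(\epsilon_0))\bar d$, and distinct nodes have at most $L^2$ common neighbours (their expected number is $O(1)$);
\item $PZ=ZB+O(\epsilon_0)$ and $P\Lambda Z=rZB+O(\epsilon_0)$ entrywise, and each community has $(1+O(\epsilon_0))rn/k$ labelled nodes;
\item $\|A-\E A\|\le C\epsilon_0\bar d$.
\end{itemize}
We work on this event. By Weyl's inequality, the eigenvalues of $P$ are within $O(\epsilon_0)$ of those of $B$, padded with zeros. So (A1) holds with $d=\bar d/2$, after enlarging $\kappa$ if necessary, and Theorem~\ref{thm:main} applies.

Let $\mathcal K=(2/\bar d)\bar K^{(\ell)}$. Reversibility and the degree bounds give $(2/\bar d)P^t\Gamma(P^t)^\top=(1+O(\epsilon_0))P^{2t+2}$ entrywise. By part (II) and \eqref{eq:gap}, uniformly in $\ell\ge L^7$,
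\[
\Big\|\mathcal K-\sum_{t=1}^{T_1}\Pi P^{2t}\Pi\Big\|_\infty=o(1),\qquad\|\mathcal K\|\le C .
\]
Moreover, $P^{2t}\Pi\Lambda Z=rZB^{2t}\Pi_k+O(t\epsilon_0)$ entrywise, and $\Pi Z=Z\Pi_k$. Since $T_1^2\epsilon_0=o(1)$,
\begin{equation}\label{eq:block}
\mathcal K\Lambda Z=rZG_B+o(1)\quad\text{entrywise},\qquad G_B=\sum_{t\ge1}B^{2t}\Pi_k .
\end{equation}

(i) By \eqref{eq:block}, the squared distance from node $a$ to the labelled mean of class $j$ is
\[
\mathcal K_{aa}+\frac kn\Big((G_B)_{jj}-2(G_B)_{c(a)j}+o(1)\Big).
\]
For $j\ne c(a)$, let $x$ be the difference of the coordinate vectors of $j$ and $c(a)$. The bracket for $j$ exceeds the bracket for $c(a)$ by $x^\top G_Bx+o(1)\ge\|Bx\|^2+o(1)$. This is positive because the rows of $B$ are distinct.

(ii) The posterior mean is $\mathcal K\Theta$, where $(\Lambda\mathcal K\Lambda+\tau I)\Theta=\Lambda Z$. By \eqref{eq:block}, $\bar\Theta=\Lambda Z(rG_B+\tau I)^{-1}$ solves this equation up to an entrywise error $o(1)$. Since $\mathcal K$ is positive semidefinite, $\|\Theta-\bar\Theta\|_F=o(\sqrt n)$. Therefore
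\[
\big\|\mathcal K\Theta-Z\,rG_B(rG_B+\tau I)^{-1}\big\|_F=o(\sqrt n).
\]
If $B$ is invertible, then $G_B$ is positive definite on $\one^\perp$, so $rG_B(rG_B+\tau I)^{-1}\to\Pi_k$ as $\tau\to0$. For small $\tau$, each diagonal entry of this matrix exceeds the other entries of its row by at least $1/2$. Hence only $o(n)$ nodes are misclassified.

(iii) The assumption on $B$ gives $1>|\lambda_2|>|\lambda_3|$, so the limit kernel has rank one by Proposition~\ref{prop:gcn}. The score vector of node $a$ is then $(\Pi v)_a$ times a fixed vector in $\mathbb R^k$. A strict maximiser depends only on the sign of $(\Pi v)_a$. At most two classes are ever predicted, and the accuracy is at most $2/k$.\qed

\end{document}
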